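\documentclass[conference,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{Secure Source-Channel Wiretapping with Side Information: Exact Lossless Matched-Bandwidth Equivocation of Sparse Parity Models, and Uncomputability of the General Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Villard, Piantanida and Shamai bounded the rate-distortion-equivocation region for sending a source over a wiretap channel with side information at the receivers. We study their problem for a uniform source, when the legitimate receiver has a noiseless channel and no side information. For a class of eavesdroppers, called sparse parity models, we prove inner and outer bounds that match at zero distortion and one channel use per source symbol. The optimum there is approached by uncoded transmission through an interleaver, and in an explicit example it lies strictly between the hybrid digital/analog inner bound and the earlier outer bound. Combining this characterization with the undecidability of subgroup tests, we show that the general region is uncomputable: no algorithm approximates the optimal equivocation within a fixed additive constant on all finite models with rational probabilities.
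\end{abstract}

%==============================================================================
\section{Introduction}

A sensor (Alice) describes its measurements to a second sensor (Bob) over a channel that is overheard by a third one (Eve). Both receivers may hold measurements of their own, correlated with Alice's. Bob has to reach a prescribed distortion, while Eve's equivocation about the source should stay as large as possible.

This problem combines the wiretap channel~\cite{wyner,ck} with source coding with side information~\cite{wz}. Merhav~\cite{merhav} solved it when both observations of Eve are degraded versions of Bob's. For arbitrary sources and channels, Villard, Piantanida and Shamai~\cite{vps} gave a digital inner bound and an outer bound. They found the exact region when Bob has the less noisy side information or Eve has the less noisy channel. They also gave a binary example where uncoded transmission beats their inner bound. In that example the source is uniform, Bob has a noiseless channel and no side information, reconstruction is lossless, and bandwidths are matched. The same authors later added a hybrid digital/analog inner bound~\cite{vpsitw,vpsit}. To our knowledge, these are the best published general bounds.

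Several other fundamental limits have recently been shown to be uncomputable. Building on~\cite{mip}, Bowen, Chapman, Lubotzky and Vidick~\cite{bclv,bcv} proved that the optimal value of a \emph{subgroup test}, an optimization problem over permutations, cannot be approximated. Such tests were applied to quantum capacity in~\cite{qcap}. Wydaeghe~\cite{wyd} treats Gaussian networks and surveys results for discrete relay and interference channels. His converse reduces a multi-letter quantity to an optimization over projections, with no additive error. Our Proposition~\ref{prop:key} plays a similar role, with permutations in place of projections.

In this paper, we keep the setting of the example of~\cite{vps}, but each symbol consists of several bits and Eve occasionally sees only parities of them. Section~\ref{sec:main} states matching bounds for these models, and the resulting uncomputability theorem. Section~\ref{sec:special} evaluates the earlier inner bounds on the same models. The proofs are in Sections~\ref{sec:inner}--\ref{sec:unc}. Section~\ref{sec:example} gives a two-bit example where none of the three earlier bounds is tight.

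\subsection*{Notations}
Logarithms are natural, $[n]=\{1,\dots,n\}$, $[x]_+=\max(0,x)$, $h$ is the binary entropy function and $\KL$ is relative entropy. The letter $C$ denotes positive absolute constants, which may change between occurrences. We set $\rho=1/9$ and
\[
J(u)=\log 2-h\Big(\frac{1-u}2\Big)=\sum_{q\ge1}\frac{u^{2q}}{2q(2q-1)}\ .
\]
Bits take the values $\pm1$. The \emph{noisy version} $\tilde\xi$ of a vector $\xi$ of $N$ bits is obtained by flipping each entry with probability $1/3$, independently of everything else. We write $\bar H(\xi|U)=N\log2-H(\xi|U)$. Mrs.\ Gerber's lemma~\cite{mgl} states that the function $\psi$ defined by $\psi(J(u))=J(u/3)$, $0\le u\le1$, is concave, and that
\begin{equation}\label{eq:mgl}
\bar H(\tilde\xi|U)\le N\psi\big(\bar H(\xi|U)/N\big)\ .
\end{equation}
Since $\psi$ is increasing and $0\le\psi(x)\le x/9$, it is $\frac19$-Lipschitz.

%==============================================================================
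\section{Problem Definition and Main Results}
\label{sec:main}

\subsection{Problem Definition}

A \emph{model} consists of a memoryless source $p(a,b,e)$, a memoryless channel $p(y,z|x)$ and a distortion measure $d$, all on finite alphabets. It is \emph{rational} if these data are rational. Alice observes $A^n$, Bob observes $(B^n,Y^m)$ and Eve observes $(E^n,Z^m)$.

\begin{defi}[\cite{vps}]
An $(n,m)$-code is a stochastic map $A^n\mapsto X^m$ together with a decoder $g$. A tuple $(k,D,\Delta)$ belongs to $\cR^*$ if, for each $\varepsilon>0$, some code satisfies
\[
\frac mn\le k+\varepsilon\ ,\qquad \bE\, d\big(A^n,g(Y^m,B^n)\big)\le D+\varepsilon\ ,\qquad \frac1nH(A^n|E^nZ^m)\ge\Delta-\varepsilon\ ,
\]
where distortion is averaged over time. We set $\Delta^*=\sup\{\Delta:(1,0,\Delta)\in\cR^*\}$.
\end{defi}

Our symbols are vectors of $r$ bits, whose coordinates we call \emph{ports}. A \emph{mask} is a partition of $[r]$ into \emph{blocks}, together with a set of \emph{deleted} ports. It is \emph{trivial} if all blocks are singletons and no port is deleted.

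\begin{defi}
A \emph{parity channel} is specified by a probability law on masks. It forms the noisy version of its input, erases each port independently with probability $1/2$, and draws an independent mask. It outputs the erasure pattern, the mask and, for each block with no erased or deleted port, the product of the noisy bits in that block. Its \emph{activity} is the probability that the mask is not trivial.

In a \emph{parity model}, $A$ is uniform on $\{\pm1\}^r$, $B$ is constant, and $Y=X\in\{\pm1\}^r$. The variables $E$ and $Z$ are the outputs of two parity channels with inputs $A$ and $X$. Distortion is the fraction of wrong bits.
\end{defi}

Let $N=nr$. A \emph{slot} is a pair (time, port), so $A^n$ has $N$ source slots $i$ and $X^n$ has $N$ channel slots $j$. We write $A_i$ and $X_j$ for the bits in these slots.

\begin{defi}
A \emph{wiring} of length $n$ is a perfect matching $\pi$ between source slots and channel slots. Its pairs $(i,j)$ are called \emph{edges}. Draw the erasures and masks of all $2n$ symbols, and call two edges adjacent if their source slots, or their channel slots, lie in one block of one symbol. The connected components are the \emph{clusters}. A cluster is \emph{intact} if none of its slots is erased or deleted. With $|\cC|$ the number of edges of $\cC$, set
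\[
\Psi(\pi)=\bE\sum_{\cC\text{ intact}}J\big(\rho^{|\cC|}\big)\ .
\]
\end{defi}

Finally, with $X$ uniform, define
\[
\Delta_0=r\log2-I(A;E)-I(X;Z)\ ,\qquad
\Delta_n=\Delta_0+\frac1n\max_\pi\Psi(\pi)\ ,\qquad
\Delta_\infty=\sup_{n\ge1}\Delta_n\ ,
\]
where the maximum is over wirings of length $n\ge1$.

\subsection{Main Results}

The inner bound comes from sending the source bits uncoded along a wiring.

\begin{theo}[Inner Bound]\label{th:in}
In every parity model, $(1,0,\Delta_\infty)\in\cR^*$.
\end{theo}

When the activities are small, no other code does better at this rate and distortion.

\begin{theo}[Outer Bound]\label{th:out}
There is an absolute rational constant $c_0\in(0,1)$ with the following property. Call a parity model \emph{sparse} if both activities are at most $c_02^{-r}$. In a sparse parity model, every $(k,D,\Delta)\in\cR^*$ with $D\le1/2$ satisfies
\[
\Delta\le\Delta_\infty+r\,h(D)+r\,[k-1]_+\log2\ .
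\]
In particular, $\Delta^*=\Delta_\infty$.
\end{theo}

The supremum over $n$ cannot be replaced by any computable expression.

\begin{theo}[Uncomputability]\label{th:unc}
There is an algorithm that maps a Turing machine to a rational sparse parity model and rationals $\alpha<\beta$, such that $\Delta^*\ge\beta$ if the machine halts on the empty input, and $\Delta^*\le\alpha$ otherwise. If the parity model is not required to be sparse, $\beta-\alpha$ can be made larger than any prescribed integer.
\end{theo}

A real function of the model is \emph{computable from above} if an algorithm, given the model, prints a sequence of rationals whose infimum is the value of the function. This covers all computable functions. It also covers the usual single-letter and finite-letter bounds, that is, maxima of information quantities under non-strict constraints, provided the number of letters and the auxiliary alphabet sizes have computable bounds.

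\begin{coro}\label{cor}
No function computable from above equals $\Delta^*$ on all rational sparse parity models. For every constant $G$, no such function is within $G$ of $\Delta^*$ on all rational parity models.
\end{coro}

\begin{IEEEproof}
Take $G=0$ for the first claim, and $G$ an integer for the second. Apply Theorem~\ref{th:unc} with $\beta-\alpha>2G$. A number below $\beta-G$ would be printed exactly when the machine does not halt. The set of non-halting machines would then be recursively enumerable, which is false.
\end{IEEEproof}

Theorem~\ref{th:out} follows from an inequality that holds at every block length.

\begin{prop}\label{prop:key}
Consider the two channels of a sparse parity model. For every $n$ and \emph{every} joint law of their inputs $(A^n,X^n)$,
\[
I(A^nX^n;E^nZ^n)\ \ge\ N\log2-n\Delta_n-\tfrac19\big(\bar H(A^n)+\bar H(X^n)\big)\ .
\]
\end{prop}

%==============================================================================
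\section{Special Cases of Interest}
\label{sec:special}

We evaluate the earlier inner bounds on sparse parity models, at $k=1$ and $D=0$.

\subsection{Digital Codes}

Here~\cite[Theorem~1]{vps} requires independent Markov chains $U-V-A-E$ and $Q-T-X-Z$, with $A$ a function of $V$, such that $I(U;A)\le I(Q;X)$, $I(V;A)\le I(T;X)$ and
\begin{equation}\label{eq:dig}
\Delta\le H(A|UE)-\big[I(V;A)-I(U;A)-I(T;X|Q)+I(T;Z|Q)\big]_+\ .
\end{equation}
The outer bound~\cite[Theorem~2]{vps} drops the constraint $I(U;A)\le I(Q;X)$ and weakens the first chain to $(U,V)-A-E$.

\begin{prop}\label{prop:dig}
In a sparse parity model with $k=1$ and $D=0$, the digital inner bound gives at most $\Delta_0$, and $\Delta_0<\Delta_1$.
\end{prop}

\begin{IEEEproof}
Since $I(V;A)=r\log2$, the input $X$ must be uniform and a function of $T$. Then~\eqref{eq:dig} implies
\[
\Delta\le\Delta_0+I(U;E)+I(Q;Z)-I(Q;X)\ .
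\]
By~\eqref{eq:mgl} and data processing, $I(U;E)\le I(U;A)/9\le I(Q;X)/9$ and $I(Q;Z)\le I(Q;X)/9$. Hence $\Delta\le\Delta_0$. Every wiring has $\Psi(\pi)>0$, because trivial masks have positive probability.
\end{IEEEproof}

\subsection{Hybrid Codes}

Here~\cite[Theorem~3]{vpsitw} requires $U-V-A-E$ and $X=x(V,A)$, with $A$ a function of $(V,X)$, such that $I(U;A)\le I(U;X)$, $I(V;A|U)\le I(V;X|U)$ and
\[
\Delta\le H(A|UE)-I(V;A|U)-I(X;Z|UE)+\min\big\{I(V;X|U),\,I(V;AZ|U)\big\}\ .
\]

\begin{prop}\label{prop:hyb}
In a sparse parity model with $k=1$ and $D=0$, the hybrid inner bound gives exactly $\Delta_1$. Applied to blocks of $n$ symbols, it gives exactly $\Delta_n$ per symbol.
\end{prop}

\begin{IEEEproof}
Given $V$, the variables $A$ and $X$ determine each other, so $H(A|V)=H(X|V)$. Adding the two rate constraints gives $H(A)\le H(X)$. Thus $X$ is uniform and both constraints are equalities. It follows that $\bar H(A|U)=\bar H(X|U)$ and
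\[
\Delta\le H(A|UE)-I(X;Z|UE)=H(A|U)-I(AX;EZ|U)\ .
\]
Proposition~\ref{prop:key}, applied for each value of $U$, bounds this by $\Delta_1-\frac79\bar H(A|U)\le\Delta_1$. Equality is reached with $U,V$ constant and $x$ an optimal wiring, by the computation in Section~\ref{sec:inner}. The proof for blocks is the same.
\end{IEEEproof}

%==============================================================================
\section{Proof of Theorem~\ref{th:in} (Inner Bound)}
\label{sec:inner}

\subsubsection*{Reference Law}
Let $P^0$ be the law of the observations when $A^n$ and $X^n$ are independent and uniform. Flipping an input bit of a parity channel permutes its outputs and preserves $P^0$. Hence the divergence from $P^0$ of the output law for a fixed input does not depend on that input. Per symbol, it equals $I(A;E)$ or $I(X;Z)$, evaluated for uniform inputs. Therefore, for every joint law $P$ of the inputs,
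\begin{equation}\label{eq:id}
I(A^nX^n;E^nZ^n)=N\log2-n\Delta_0-\KL\big(P_{E^nZ^n}\|P^0_{E^nZ^n}\big)\ .
\end{equation}

\subsubsection*{Encoder}
A \emph{signed wiring} $\pi$ attaches a sign to each edge of a wiring, and is viewed as a set of triples $(i,j,\sigma)$. We let $\Psi$ ignore the signs. Alice sends $X_j=\sigma A_i$ for each triple, and Bob recovers $A^n$ exactly. Let $P^\pi$ be the resulting law.

\subsubsection*{Equivocation Rate at Eve}
Let $O$ consist of all masks, all erasure patterns, and the noisy bits in all unerased slots. The pair $(E^n,Z^n)$ is a function of $O$. The likelihood ratio of $P^\pi_O$ to $P^0_O$ is
\begin{equation}\label{eq:R}
R_\pi(O)=\prod_{(i,j,\sigma)\in\pi:\ i,j\text{ unerased}}\big(1+\rho\,\sigma\tilde A_i\tilde X_j\big)\ .
\end{equation}
Expand this product as a sum over sets of edges. Under $P^0$, a term has conditional mean zero given $(E^n,Z^n)$ unless its slots form a union of reported blocks on both sides. This happens exactly when its edges form a union of intact clusters. So
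\[
\bE_{P^0}[R_\pi|E^nZ^n]=\prod_{\cC\text{ intact}}\big(1+\rho^{|\cC|}\chi_\cC\big)\ ,\qquad \chi_\cC=\prod_{(i,j,\sigma)\in\cC}\sigma\tilde A_i\tilde X_j\ .
\]
Given the masks and erasures, the $\chi_\cC$ are independent uniform bits under $P^0$. Hence
\begin{equation}\label{eq:two}
\KL\big(P^\pi_O\|P^0_O\big)=\tfrac14NJ(\rho)\ ,\qquad \KL\big(P^\pi_{E^nZ^n}\|P^0_{E^nZ^n}\big)=\Psi(\pi)\ .
\end{equation}

\subsubsection*{End of Proof}
By~\eqref{eq:id} and~\eqref{eq:two}, this code has $H(A^n|E^nZ^n)=n\Delta_0+\Psi(\pi)$. Optimizing over $\pi$ and $n$ proves the theorem.\hfill$\blacksquare$

%==============================================================================
\section{Proof of Theorem~\ref{th:out} (Outer Bound)}
\label{sec:outer}

We first prove Proposition~\ref{prop:key}. Fix a joint law of $(A^n,X^n)$ and set $\eta=\frac19(\bar H(A^n)+\bar H(X^n))$. We measure by a number $\delta$ how far this law is from optimal when all masks are trivial. We then show that Eve can recover, up to $C\delta$ edges, a signed wiring that maps $A^n$ to $X^n$. Since this bound is linear in $\delta$, rare masks cannot make up for the loss.

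\subsection{The Defect}

A \emph{sample} $W$ with parameters $(s,t)$ reveals each $\tilde A_i$ with probability $s$ and each $\tilde X_j$ with probability $t$, independently, and leaves the other slots blank. Let $\Phi(s,t)=\KL(P_W\|P^0_W)$, a polynomial in $(s,t)$.

Write $\xi_u$ for the bit in a slot $u$ of either side. Let $W^{-uv}$ be the sample without slots $u$ and $v$, and put $I_{uv}=I(\tilde\xi_u;\tilde\xi_v|W^{-uv})$. The divergence is affine in the sampling probability of each slot, and its mixed derivative for two distinct slots $u,v$ is $I_{uv}$. With sums over ordered pairs,
\begin{equation}\label{eq:der}
\Phi_{ss}=\sum_{i\ne i'}I_{ii'}\ ,\qquad \Phi_{tt}=\sum_{j\ne j'}I_{jj'}\ ,\qquad \Phi_{st}=\sum_{i,j}I_{ij}\ .
\end{equation}
Define
\[
f(s,t)=st\,NJ(\rho)+\eta-\Phi(s,t)\ ,\qquad \delta=f(\tfrac12,\tfrac12)\ .
\]
By~\eqref{eq:der}, $f$ is concave in each variable separately.

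It is also nonnegative at the four corners of $[0,1]^2$. Indeed, $\Phi(0,0)=0$, and~\eqref{eq:mgl} gives $\Phi(1,0),\Phi(0,1)\le\eta$. Moreover $\bar H(A^n|\tilde X^n)\le\bar H(A^n)+NJ(1/3)$, so~\eqref{eq:mgl} gives
\[
\Phi(1,1)=\bar H(\tilde X^n)+\bar H(\tilde A^n|\tilde X^n)\le NJ(\rho)+\eta\ .
\]
A nonnegative concave function on $[0,1]$ is at most twice its value at $1/2$. Therefore
\begin{equation}\label{eq:f}
0\le f\le4\delta\quad\text{on }[0,1]^2\ .
\end{equation}

\subsection{An Inequality for Two Bits}

Let $\nu$ be the law of two bits $(\xi,\xi')$ with means $\mu,\mu'$ and covariance $c$. Set
\[
\bar v(\mu)=\max\{1-\mu^2,\tfrac12\}\ ,\qquad \kappa(\nu)=\frac{c^2}{\bar v(\mu)\bar v(\mu')}\in[c^2,1]\ ,\qquad \iota=I(\tilde\xi;\tilde\xi')\ .
\]

\begin{lemm}\label{lem:bits}
Let $\nu'$ be obtained from $\nu$ by conditioning on any values of none, one or both of $\tilde\xi,\tilde\xi'$. Then:
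\begin{itemize}
\item[(a)] $\iota\le J(\rho)\kappa(\nu)-\gamma\,c^2(1-c^2)$, where $\gamma=\rho^4/12$.
\item[(b)] If $c\neq0$, then $\Pr\{\xi\xi'\ne\operatorname{sign}c\}\le1-\kappa(\nu)$.
\item[(c)] $\kappa(\nu')\le Cc^2$, $\ c^2\le C\iota$, and $1-\kappa(\nu')\le C(1-c^2)$.
\item[(d)] Both $|\kappa(\nu')-\kappa(\nu)|$ and $\kappa(\nu')(1-\kappa(\nu'))$ are at most $Cc^2(1-c^2)$.
\end{itemize}
\end{lemm}

\begin{IEEEproof}
(a) Put $a=\mu/3$, $b=\mu'/3$ and $z=\rho c$. The noisy pair has law $\frac14[(1+ax)(1+by)+zxy]$. Taylor's formula in $z$ gives
\[
\iota=z^2\int_0^1(1-\theta)\,\avg\frac1{\omega+q}\,d\theta\ ,\qquad \omega=1+\theta zxy\ ,\quad q=ax+by+abxy\ ,
\]
where $\avg$ is the uniform average over $x,y=\pm1$. We have $\omega\ge8/9$, $\omega+q\ge1/3$, and
\[
\frac1{\omega+q}=\frac1\omega-\frac q{\omega^2}+\frac{q^2}{\omega^2(\omega+q)}\ .
\]
Only $abxy$ contributes to the average of the middle term, which is thus at most $\frac{81}{64}|ab|\le a^2+b^2$ in modulus. The average of the last term is at most $\frac{243}{64}(a^2+b^2+a^2b^2)\le5(a^2+b^2)$. The first term has average $1/(1-\theta^2z^2)=J''(\theta z)\ge1$. Hence
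\[
\iota\le J(z)(1+\mu^2+\mu'^2)\le\frac{J(z)}{\bar v(\mu)\bar v(\mu')}\ .
\]
The series for $J$ gives $J(\rho c)\le c^2J(\rho)-\gamma c^2(1-c^2)$, and (a) follows since $\bar v\le1$.

(b) We may assume $c>0$. Put $\epsilon=\nu_{+-}+\nu_{-+}$. We have $c=4\det\nu\le4\nu_{++}\nu_{--}$, and each variance is four times the product of the two marginal probabilities. So
\[
\kappa(\nu)\le\frac{\nu_{++}^2}{(\nu_{++}+\nu_{+-})(\nu_{++}+\nu_{-+})}\le\frac{\nu_{++}}{\nu_{++}+\epsilon}\le1-\epsilon\ .
\]

(c) Conditioning multiplies the rows and columns of $\nu$ by factors in $[2/3,4/3]$ and renormalizes. It therefore changes $\det\nu$ by a bounded factor, which gives the first bound. Pinsker's inequality gives $\iota\ge z^2/2$, which is the second.

For the third, we may assume $c>0$ and $1-c^2\le1/100$, so that $|\mu|\le1/10$. By (b), $\nu$ is within total variation $1-c^2$ of the law $\nu_0$ of $(\xi,\xi)$. Conditioning $\nu_0$ changes the odds by a factor of at most $4$. The conditioned law $\nu_0'$ thus has mean at most $35/53<1/\sqrt2$ in modulus, so $\kappa(\nu_0')=1$. The map $\nu\mapsto\kappa(\nu')$ is Lipschitz with an absolute constant, and the bound follows.

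(d) Apply (c) to both $\nu$ and $\nu'$, and use $\min\{c^2,1-c^2\}\le2c^2(1-c^2)$.
\end{IEEEproof}

\subsection{Recovering a Matching from a Sample}

Let $\kappa_{uv}$ be $\kappa$ of the conditional law of $(\xi_u,\xi_v)$ given $W$. Put $\mu_u=\bE[\xi_u|W]$ and $\phi_u=(\xi_u-\mu_u)/\sqrt{\bar v(\mu_u)}$. In the $L^2$ space of the conditional law given $W$,
\[
\|\phi_u\|\le1\ ,\qquad \kappa_{uv}=\langle\phi_u,\phi_v\rangle^2\ .
\]
Set $\Omega=\sum_{i\ne i'}\kappa_{ii'}+\sum_{j\ne j'}\kappa_{jj'}$. The next lemma controls correlations by averaging over the sampling rate, an idea found in~\cite{montanari}.

\begin{lemm}\label{lem:match}
There is an absolute $s_0\in(0,1/4]$ such that, for each $\tau\in\{s_0/8,s_0/2\}$, some $(s,t)\in[\tau,2\tau]^2$ satisfies
\[
\bE\,\Omega\le C\delta\ ,\qquad \bE\sum_{i,j}\kappa_{ij}(1-\kappa_{ij})\le C\delta\ ,\qquad \bE\sum_{i,j}\kappa_{ij}\ge N-C\delta\ .
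\]
\end{lemm}

\begin{IEEEproof}
Let $c_{ij}$ be the covariance of $A_i$ and $X_j$ given $W^{-ij}$. Put $\Gamma=\bE\sum_{i,j}c_{ij}^2(1-c_{ij}^2)$ and $\Lambda=\Phi_{ss}+\Phi_{tt}$. We apply Lemma~\ref{lem:bits} with $\nu$ the law given $W^{-uv}$ and $\nu'$ the law given $W$. Parts (c) and (d) give
\[
\bE\,\Omega\le C\Lambda\ ,\qquad \bE\sum_{i,j}\kappa_{ij}(1-\kappa_{ij})\le C\Gamma\ .
\]
For a pair $(i,j)$, the two laws differ only if $i$ or $j$ is sampled. This event is independent of $W^{-ij}$ and has probability at most $s+t$. Parts (a) and (d) thus give
\[
\Phi_{st}\le J(\rho)\,\bE\sum_{i,j}\kappa_{ij}+\big(C(s+t)-\gamma\big)\Gamma\ .
\]
Fix $s_0$ so that the coefficient of $\Gamma$ is at most $-\gamma/2$ for $s,t\le s_0$.

Expanding $\|\sum_i\phi_i\otimes\phi_i-\sum_j\phi_j\otimes\phi_j\|^2\ge0$ gives $\sum_{i,j}\kappa_{ij}\le N+\Omega/2$. Hence, for an absolute $C_1$,
\[
\Phi_{st}+\tfrac\gamma2\Gamma\ \le\ J(\rho)\,\bE\sum_{i,j}\kappa_{ij}\ \le\ NJ(\rho)+C_1\Lambda\ .
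\]
Let $\Xi=f_{st}+(C_1+1)\Lambda$. Since $f_{st}=NJ(\rho)-\Phi_{st}$, we obtain
\[
\tfrac\gamma2\Gamma+\Lambda\le\Xi\ ,\qquad J(\rho)\Big(N-\bE\sum_{i,j}\kappa_{ij}\Big)\le\Xi\ .
\]
It remains to find a point where $\Xi\le C\delta$. By~\eqref{eq:f}, the integral of $f_{st}$ over $[\tau,2\tau]^2$ is at most $8\delta$. By concavity, $|f_s|,|f_t|\le4\delta/\tau$ on this square, so the integral of $\Lambda=-f_{ss}-f_{tt}$ is at most $16\delta$. The mean of $\Xi$ over the square is therefore at most $C\delta$.
\end{IEEEproof}

Fix such a point $(s,t)$. Call $(i,j)$ \emph{strong} if $\kappa_{ij}\ge0.99$. There are at least $\sum\kappa_{ij}-100\sum\kappa_{ij}(1-\kappa_{ij})$ strong pairs.

Few strong pairs share a slot. If $(i,j)$ and $(i,j')$ are strong, then $|\langle\phi_j,\phi_{j'}\rangle|\ge0.99-\sqrt{0.02}$, so $\kappa_{jj'}\ge1/2$. In the graph of strong pairs, take a non-isolated pair $(i,j)$ with $\deg i\ge\deg j$. Then $\deg i\geq2$ and
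\[
\sum_{j'\ne j}\kappa_{jj'}\ge\tfrac12(\deg i-1)\ge\tfrac14\deg j\ .
\]
At most $\deg j$ such pairs contain $j$. Adding the symmetric case, at most $4\Omega$ strong pairs are not isolated.

Let $M(W)$ be the set of triples $(i,j,\sigma)$, where $(i,j)$ is an isolated strong pair and $\sigma$ is the sign of $\langle\phi_i,\phi_j\rangle$. This is a signed partial matching, and Lemma~\ref{lem:match} gives
\begin{equation}\label{eq:M}
\bE\big(N-|M(W)|\big)\le C\delta\ ,\qquad \bE\sum_{(i,j,\sigma)\in M(W)}(1-\kappa_{ij})\le C\delta\ .
\end{equation}

\subsection{The Matching Hardly Depends on the Sample}

Let $(s,t)$ and $(s',t')$ be the points of Lemma~\ref{lem:match} for $\tau=s_0/8$ and $\tau=s_0/2$. Then $s\le s'/2$ and $t\le t'/2$. Let $W$ be an $(s,t)$-sample. Let $W^*$ be a second $(s,t)$-sample of the same $(A^n,X^n)$, drawn with fresh noise and fresh sampling.

\begin{lemm}\label{lem:stable}
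There are signed wirings $\hat\Pi$, a function of $W$, and $\Pi$, a function of $(A^n,X^n,W^*)$, such that $X_j=\sigma A_i$ for all $(i,j,\sigma)\in\Pi$ and
\[
\bE\,|\hat\Pi\,\triangle\,\Pi|\le C_2\,\delta\ ,
\]
where $C_2$ is an absolute positive integer and $\triangle$ is symmetric difference.
\end{lemm}

\begin{IEEEproof}
Realize $W$ by thinning an $(s',t')$-sample $W'$. Each entry is kept with probability $s/s'$ or $t/t'$, and is otherwise made blank. Primes refer to conditioning on $W'$.

We first compare $M(W)$ with $M(W')$. Call a slot $u$ \emph{good} if it is covered by $M(W')$ and $\|\phi'_u\|^2\ge1-10^{-3}$. Since $\|\phi'_u\|^2\ge\kappa'_{uv}$ for all $v$, \eqref{eq:M} shows that on average at most $C\delta$ slots are not good.

For $(i,j,\sigma)\in M(W)$, put $\epsilon'=\Pr\{A_iX_j\ne\sigma|W'\}$, with $i,j,\sigma$ held fixed. Lemma~\ref{lem:bits}(b) gives $\bE[\epsilon'|W]\le1-\kappa_{ij}$. So, on average, at most $C\delta$ triples have $\epsilon'>10^{-3}$. If $i,j$ are good and $\epsilon'\le10^{-3}$, the bound $\Var(A_i-\sigma X_j|W')\le4\epsilon'$ yields
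\[
\sigma\langle\phi'_i,\phi'_j\rangle\ge\|\phi'_i\|\,\|\phi'_j\|-4\epsilon'\ge0.995\ .
\]
Then $(i,j)$ is strong for $W'$, with sign $\sigma$. As $i$ is covered by an isolated strong pair, $(i,j,\sigma)\in M(W')$. Hence $\bE|M(W)\setminus M(W')|\le C\delta$. Together with~\eqref{eq:M} and $|M(W')|\le N$, this gives $\bE|M(W)\triangle M(W')|\le C\delta$.

Now condition on $(A^n,X^n)$. The pairs $(W_u,W'_u)$ are independent over slots $u$. If entry $u$ is kept with probability $\theta\le1/2$, then for any function $\zeta$,
\[
\Var\bE[\zeta(W_u)|W'_u]=\theta^2\Var\zeta(W'_u)\le\theta\Var\zeta(W_u)\ .
\]
The maximal correlation of a family of independent pairs is the largest maximal correlation of a single pair~\cite{wits}. Thus $\Var\bE[\zeta(W)|W']\le\frac12\Var\zeta(W)$ for every function $\zeta$ of $W$. For every function $\zeta'$ of $W'$, it follows that
\[
\bE\big(\zeta(W)-\zeta(W^*)\big)^2=2\Var\zeta(W)\le4\,\bE\big(\zeta(W)-\zeta'(W')\big)^2\ .
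\]
Let $\zeta$ and $\zeta'$ indicate that a given triple belongs to $M(W)$ and to $M(W')$. Summing over triples and averaging over $(A^n,X^n)$ gives $\bE|M(W)\triangle M(W^*)|\le C\delta$.

Complete $M(W)$ to a signed wiring $\hat\Pi$ by any fixed rule. Complete $M(W^*)$ likewise and reset the sign of every edge $(i,j)$ to $A_iX_j$, to obtain $\Pi$. By~\eqref{eq:M} and Lemma~\ref{lem:bits}(b), these operations affect at most $C\delta$ triples on average.
\end{IEEEproof}

\subsection{Equivocation Rate at Eve}

The masks have played no role so far. Set $c_0=1/(2C_2)$, and call a symbol \emph{active} if its mask is not trivial.

\subsubsection*{A Sample Available to Eve}
For each symbol, draw a set of \emph{marked} ports as a randomized function of its mask, with two properties:
\begin{itemize}
\item unconditionally, the ports are marked independently, with probability $2s$ on the source side and $2t$ on the channel side;
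\item an active symbol has no marked port.
\end{itemize}
This is possible because the empty set has probability at least $2^{-r}$, which exceeds the activity. Given the marks, each symbol is active with probability at most $c_0$.

The noisy bits in the marked, unerased slots form an $(s,t)$-sample $W$. It is a function of $(E^n,Z^n)$ and the marks. Let $\hat\Pi$ and $\Pi$ be the wirings of Lemma~\ref{lem:stable} for this sample. They are independent of the masks given the marks.

\subsubsection*{Comparison with a Wiring}
With $R_\pi$ as in~\eqref{eq:R}, define
\[
\ell_\pi(O)=\log R_\pi(O)-\log\bE_{P^0}[R_\pi|E^nZ^n]\ .
\]
For each $\pi$, $\exp\ell_\pi$ is a conditional probability density relative to $P^0_{O|E^nZ^n}$. Also, $\hat\Pi$ is independent of $O$ given $(E^n,Z^n)$. The chain rule and the nonnegativity of relative entropy therefore give
\begin{equation}\label{eq:gibbs}
\KL\big(P_{E^nZ^n}\|P^0_{E^nZ^n}\big)+\bE\,\ell_{\hat\Pi}(O)\ \le\ \KL\big(P_O\|P^0_O\big)=\tfrac14NJ(\rho)+\eta-\delta\ .
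\end{equation}

Next we replace $\hat\Pi$ by $\Pi$. Fix $(E^n,Z^n)$ and let $O$ vary. A factor of~\eqref{eq:R} is constant unless its edge meets an active symbol, and its logarithm varies by at most $\log\frac{1+\rho}{1-\rho}<1$. The difference $|\ell_{\hat\Pi}-\ell_\Pi|$ is bounded by the oscillation of $\log(R_{\hat\Pi}/R_\Pi)$. So it is at most the number of triples of $\hat\Pi\triangle\Pi$ that meet an active symbol. Hence
\begin{equation}\label{eq:lip}
\bE\,|\ell_{\hat\Pi}(O)-\ell_\Pi(O)|\le2c_0C_2\delta=\delta\ .
\end{equation}

Finally, condition on $(A^n,X^n,W^*)$, with $A^n=a$ and $\Pi=\pi$. Since $\pi$ maps $a$ to $X^n$, the law of $O$ is $P^\pi(\,\cdot\,|A^n=a)$. Flipping the bits at both ends of an edge preserves $R_\pi$ and $P^0$, and permutes the values of $(E^n,Z^n)$. It therefore preserves $\ell_\pi$. So the conditional mean of $\ell_\pi$ does not depend on $a$, and equals its mean under $P^\pi$. By~\eqref{eq:two},
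\begin{equation}\label{eq:mean}
\bE\,\ell_\Pi(O)=\tfrac14NJ(\rho)-\bE\,\Psi(\Pi)\ .
\end{equation}
Relations~\eqref{eq:gibbs}--\eqref{eq:mean} give $\KL(P_{E^nZ^n}\|P^0_{E^nZ^n})\le\max_\pi\Psi(\pi)+\eta$. With~\eqref{eq:id}, this proves Proposition~\ref{prop:key}.

\subsubsection*{End of Proof}
Take any $(n,m)$-code, so that $\bar H(A^n)=0$. If $m=n$, Proposition~\ref{prop:key} gives
\[
H(A^n|E^nZ^n)\le H(X^n)+H(A^n|X^n)-I(A^nX^n;E^nZ^n)\le n\Delta_n+H(A^n|X^n)\ .
\]
If $m<n$, append constant inputs, which changes neither conditional entropy. If $m>n$, apply the bound to the first $n$ channel uses. In all cases,
\[
H(A^n|E^nZ^m)\le n\Delta_n+H(A^n|X^m)+r\,[m-n]_+\log2\ .
\]
By Fano's inequality for each bit and the concavity of $h$, we have $H(A^n|X^m)\le nr\,h(\min\{D+\varepsilon,1/2\})$. Divide by $n$ and let $\varepsilon\to0$.\hfill$\blacksquare$

%==============================================================================
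\section{Proof of Theorem~\ref{th:unc} (Uncomputability)}
\label{sec:unc}

\subsection{Subgroup Tests}

A \emph{test} consists of a finite set $\Sigma$, a finite set $K$ of nonempty words in the letters of $\Sigma$ and their inverses, and a rational-valued function $\varphi:\{0,1\}^K\to[0,1]$. Let $\sigma=(\sigma_a)_{a\in\Sigma}$ be permutations of $[n]$. For $l\in[n]$, put $z_w(l)=1$ if $w(\sigma)$ fixes $l$, and $z_w(l)=0$ otherwise. Define
\[
\val(\sigma)=\frac1n\sum_{l=1}^n\varphi\big((z_w(l))_{w\in K}\big)\ ,\qquad \val^*=\sup_{n,\sigma}\val(\sigma)\ .
\]
We use the following result, from~\cite[Theorems~7.3 and~7.4]{bclv} and~\cite{bcv}; see also~\cite[Proposition~2]{qcap}. Here $\varphi$ is the acceptance probability averaged over the challenges of the subgroup test.

\begin{quote}
\emph{From a Turing machine one can compute a test and a rational $\epsilon_0>0$ such that $\val^*=1$ if the machine halts on the empty input, and $\val^*\le1-\epsilon_0$ otherwise.}
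\end{quote}

Fix such a test and expand $\varphi(z)=\sum_{L\subset K}\varphi_L\prod_{w\in L}z_w$. We construct a sparse parity model whose best wirings encode permutations $\sigma$, and for which $\Psi/n$ is nearly an affine function of $\val(\sigma)$.

\subsection{The Model}

\subsubsection*{Ports}
The \emph{colors} are the elements of $\Sigma\cup\{0\}$. There is one \emph{hub} port for each color. Associate with a word $w$ a sequence of $2|w|$ colors: read its letters in the order in which they act, and replace $a$ by $(a,0)$ and $a^{-1}$ by $(0,a)$.

Each nonempty $L\subset K$ has its own \emph{gadget}. For each $w\in L$, the gadget has \emph{main} ports $e_{w,1},\dots,e_{w,2|w|}$, carrying this sequence of colors. Each main port $e$ has a private \emph{buffer} port $\hat e$ of the same color. If $o$ is the hub of that color, the pairs $\{e,\hat e\}$ and $\{\hat e,o\}$ are the two \emph{ties} of $e$. Number all ports $1,\dots,r$.

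\subsubsection*{Masks}
The mask of a symbol is produced by the following independent mechanisms, with rational parameters $p_1\ge p_2\ge p_3>0$. A port is deleted if some mechanism deletes it. The blocks are the connected components of the joined pairs.
\begin{itemize}
\item \emph{Level 1.} On both sides, port $e$ is deleted with probability $1-y_e$, where $y_e=1-p_1e/r$.

\item \emph{Level 2.} On the source side, each main port joins at most one of its two ties, each with probability $p_2$. On the channel side, each tie deletes both of its ports with probability $p_2$.

\item \emph{Level 3, links.} The pair $\{e_{w,q},e_{w,q+1}\}$ is a \emph{link}, on the channel side for odd $q$ and on the source side for even $q$. The first ports $e_{w,1}$, $w\in L$, are also connected in a path by source-side links. The links of a gadget thus form a tree on its main ports. Each link is joined, on its side, with probability $p_3$.

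\item \emph{Level 3, probes.} For each gadget $L$ and each $w\in L$, a source-side \emph{probe} may delete $e_{w,1}$ and $e_{w,2|w|}$. It spares each with probability $1-p_3$, and both with probability $(1-p_3)^2(1+\theta_{L,w})$. This is a valid law whenever $|\theta_{L,w}|\le p_3^2$.
\end{itemize}
The mechanisms of level $b$ act on a given symbol with probability at most $rp_b$. We take $p_1=c_02^{-r}/(3r)$. The model is then sparse, so $\Delta^*=\Delta_\infty$.

Level~1 will force the wiring to preserve ports, and level~2 will force ports of one color to use one permutation. Level~3 evaluates the test.

\subsection{Structure of the Best Wirings}

Let $\Psi_b$ be the functional $\Psi$ with only the levels up to $b$ present. We call the clusters of that model \emph{$b$-clusters}.

\begin{lemm}\label{lem:lip}
Let $b\in\{1,2\}$. If $\pi'$ is obtained from $\pi$ by replacing $q$ edges, then
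\[
\big|(\Psi-\Psi_b)(\pi)-(\Psi-\Psi_b)(\pi')\big|\le16r^2p_{b+1}\,q\ .
\]
\end{lemm}

\begin{IEEEproof}
Use the same masks and erasures for both wirings. Call a symbol \emph{excited} if a mechanism of level above $b$ acts on it. This has probability at most $2rp_{b+1}$, independently of the lower levels.

A $b$-cluster that meets no excited symbol is also a cluster of the full model, with the same contribution. So only clusters and $b$-clusters that meet an excited symbol contribute to $\Psi-\Psi_b$, each by at most $1$. Those that contain none of the $2q$ old or new edges are common to both wirings. Each remaining one contains an old or new edge whose $b$-cluster meets an excited symbol. Each such edge accounts for at most two terms.

Levels 1 and 2 join ports only on the source side, so a $b$-cluster meets at most $r+1$ symbols. The expected difference is thus at most $2\cdot2q\cdot(r+1)\cdot2rp_{b+1}\le16r^2p_{b+1}q$.
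\end{IEEEproof}

\subsubsection*{Ports Are Preserved}
An edge from port $e$ to port $e'$ contributes
\[
\tfrac14J(\rho)\,y_ey_{e'}=\tfrac18J(\rho)\big(y_e^2+y_{e'}^2-(y_e-y_{e'})^2\big)
\]
to $\Psi_1$. The sum of $y_e^2+y_{e'}^2$ over all edges is the same for every wiring of length $n$.

Suppose that $q$ edges join different ports. Removing them frees equally many source and channel slots of each port, so they can be replaced by port-preserving edges. This increases $\Psi_1$ by at least $qJ(\rho)p_1^2/(8r^2)$. Choose $p_2$ with $16r^2p_2\le J(\rho)p_1^2/(8r^2)$. By Lemma~\ref{lem:lip}, the replacement does not decrease $\Psi$. We may therefore assume that slot $(l,e)$ is wired to $(\pi_e(l),e)$, for some permutations $\pi_e$ of $[n]$.

\subsubsection*{Ports of One Color Agree}
For such a wiring,
\[
\Psi_2(\pi)=\sum_{l=1}^n\ \sum_{\emptyset\ne S\subset[r]}\omega_S\,(1-p_2)^{\nu(l,S)}\ ,\qquad
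\nu(l,S)=\sum_{\text{ties }T}\big|\{\pi_e(l):e\in T\cap S\}\big|\ .
\]
Here $\omega_S$ is $J(\rho^{|S|})\prod_{e\in S}(y_e^2/4)$ times the probability that $S$ is a source block at level~2. In particular, $\omega_T>0$ for each tie $T$.

Say that a tie $\{e,e'\}$ is \emph{broken at} $l$ if $\pi_e(l)\ne\pi_{e'}(l)$. Replace every $\pi_e$ by the permutation of the hub of its color. This changes at most $r$ edges for each $l$ with a broken tie, and none for other $l$. It reduces every $\nu(l,S)$ to its least possible value, which is at most $r$. If $T$ was broken at $l$, then $\nu(l,T)$ strictly decreases.

Each $l$ with a broken tie therefore increases $\Psi_2$ by at least $p_2(1-p_2)^r\min_T\omega_T$. Choose $p_3$ so that $16r^3p_3$ is at most this number. By Lemma~\ref{lem:lip}, $\Psi$ again does not decrease.

So the maximum of $\Psi$ is attained by a \emph{tied} wiring, which uses one permutation $\pi_a$ for each color $a$. The choices of $p_1,p_2,p_3$ are effective and do not depend on the $\theta_{L,w}$.

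\subsection{Equivocation Rate of a Tied Wiring}

Set $\sigma_a=\pi_0^{-1}\pi_a$ for $a\in\Sigma$. Every family $\sigma$ arises in this way.

\begin{lemm}\label{lem:poly}
There are real numbers $b_0$ and $b_{L,L'}$, with $b_{L,L}>0$, such that every tied wiring satisfies
\[
\Psi(\pi)=nb_0+\sum_{l=1}^n\ \sum_{\emptyset\ne L'\subset L\subset K}b_{L,L'}\prod_{w\in L'}\theta_{L,w}\,z_w(l)\ .
\]
These numbers do not depend on $n$, $\pi$ or $\theta$, and can be computed from the test to any precision.
\end{lemm}

\begin{IEEEproof}
A buffer edge is never joined to both its main edge and its hub. So no cluster contains both a hub edge and a main edge. A cluster without main edges has a single color, and lies in one source symbol and one channel symbol. The mean contribution of such clusters is a constant per source symbol.

Each link pairs the edges of its two ports bijectively. The main edges of gadget $L$ thus split into $n$ copies of its tree, each with one edge per main port. Let copy $l$ be the one whose first ports leave source symbol $l$. Following the colors of $w$ shows that, in this copy, the edge of port $e_{w,2|w|}$ leaves source symbol $w(\sigma)(l)$. Add to each copy the buffer edges of its main edges. Every cluster with a main edge then lies in one copy, and is described by a set $S$ of ports.

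Whether $S$ is a cluster of copy $l$ depends on one independent choice for each link and each main port. Its probability is the same for all copies and all tied wirings. Intactness is independent of these choices, and its probability is the product of:
\begin{itemize}
\item a factor $y_e^2/4$ for each $e\in S$;
\item a factor $1-p_2$ for each tie that meets $S$;
\item a factor $1-p_3$ for each probed port in $S$;
\item a factor $1+\theta_{L,w}z_w(l)$ for each $w$ whose two probed ports are both in $S$.
\end{itemize}
The last factor appears because the two probed edges leave the same source symbol exactly when $z_w(l)=1$.

Multiply by $J(\rho^{|S|})$, sum over $S$ and expand. All coefficients are nonnegative. The set of all main ports of the gadget makes a positive contribution to $b_{L,L}$.
\end{IEEEproof}

\subsubsection*{End of Proof}
For $\lambda>0$, consider the equations
\begin{equation}\label{eq:sys}
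\sum_{L\supset L'}b_{L,L'}\prod_{w\in L'}\theta_{L,w}=\lambda\varphi_{L'}\ ,\qquad\emptyset\ne L'\subset K\ .
\end{equation}
They can be solved in order of decreasing $|L'|$. Since $b_{L',L'}>0$, the equation for $L'$ prescribes the product of the $\theta_{L',w}$, and we take these factors with equal moduli. By induction, all of them tend to $0$ as $\lambda\to0$.

Hence there are rationals $\lambda>0$ and $\theta_{L,w}$, with $|\theta_{L,w}|<p_3^2$, for which the absolute errors in~\eqref{eq:sys} sum to less than $\lambda\epsilon_0/8$. This inequality is strict and its coefficients are computable. So a search over all rational choices, with increasing precision, finds one. The resulting model is rational.

Put $\Delta'=\Delta_0+b_0-\lambda\varphi_\emptyset$, which is computable. Theorems~\ref{th:in} and~\ref{th:out} and Lemma~\ref{lem:poly} give
\[
\big|\Delta^*-\Delta'-\lambda\val^*\big|\le\lambda\epsilon_0/8\ .
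\]
Compute rationals $\alpha<\beta$ between $\Delta'+\lambda-\frac78\lambda\epsilon_0$ and $\Delta'+\lambda-\frac18\lambda\epsilon_0$. They satisfy the first claim of the theorem.

For the second claim, view $q$ independent copies of the model as one parity model with $qr$ ports. An $(n,m)$-code for it is a $(qn,qm)$-code for the original model. Conversely, $q$ parallel copies of a code for the original model form a code for the product. So $\Delta^*$ is multiplied by $q$, and the thresholds become $q\alpha$ and $q\beta$.\hfill$\blacksquare$

%==============================================================================
\section{Application Example and Discussion}
\label{sec:example}

Take $r=2$ and $0<p\le c_0/4$, and put $y=1-p/2$. On the source side, the two ports form one block with probability $p$, and nothing is deleted. On the channel side, the blocks are singletons, and with probability $p$ one uniformly chosen port is deleted. This parity model is sparse.

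\begin{prop}
In this model,
\[
\Delta^*=\Delta_2=\Delta_0+\frac{(1-p)y}2J(\rho)+\frac{py^2}{16}J(\rho^2)=\Delta_1+\frac{p^3}{64}J(\rho^2)\ .
\]
At $k=1$ and $D=0$, the inner bounds of~\cite{vps,vpsitw} are strictly below $\Delta^*$, and the outer bound of~\cite{vps} is strictly above it.
\end{prop}

\begin{IEEEproof}
Each source symbol contributes $\frac12(1-p)yJ(\rho)$ to $\Psi$ through clusters of one edge. Its cluster of two edges contributes $\frac p{16}J(\rho^2)$ times the probability that neither edge is deleted. This probability is $1-p$ if both edges enter one channel symbol, and $y^2=1-p+p^2/4$ otherwise. The second case is impossible for $n=1$, and can be arranged for both symbols when $n=2$. Theorem~\ref{th:out} gives the formula. The claim on the inner bounds follows from Propositions~\ref{prop:dig} and~\ref{prop:hyb}.

In the outer bound, take $V=A$, $Q$ constant and $T=X$ uniform. Let $U$ be obtained by flipping each bit of $A$ independently with probability $(1-u)/2$, where $u\in(0,1/3)$ solves $J(u)=\frac y2J(1/3)$. Then $I(U;A)=I(X;Z)$, and the bracket in~\eqref{eq:dig} vanishes. So the outer bound allows
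\[
H(A|UE)=\Delta_0+I(U;E)=\Delta_0+(1-p)J(u/3)+\tfrac p4J(u^2/9)\ .
\]
Fix $\theta\in(0,1)$. By the series for $J$, the ratio $J(\theta x)/J(x)$ is an average of the powers $\theta^{2q}$, with weights that shift to larger $q$ as $x$ grows. It is therefore strictly decreasing in $x$, so $J(\theta u)>\frac y2J(\theta/3)$. Taking $\theta=1/3$, $u/9$ and $1/27$ gives
\[
J(u/3)>\tfrac y2J(\rho)\ ,\qquad J(u^2/9)>\tfrac y2J(u/27)>\tfrac{y^2}4J(\rho^2)\ .
\]
Hence $H(A|UE)>\Delta^*$.
\end{IEEEproof}

Every wiring reveals the same amount through $E^n$ alone, and through $Z^n$ alone. What Alice can choose is how much the two overlap, and $\Psi(\pi)=I(E^n;Z^n)$ measures this overlap. In the example the gain from interleaving is numerically very small, and length two is enough. For general sparse parity models, Corollary~\ref{cor} shows that the length needed to approach $\Delta^*$ within a given accuracy has no computable bound.

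Our bounds are proved to match only for sparse parity models at $k=1$ and $D=0$, and we have not estimated $c_0$. Theorem~\ref{th:unc} concerns a family with unbounded alphabets. It does not exhibit a single model with uncomputable $\Delta^*$, and it does not rule out formulas for the remaining binary and Gaussian cases of~\cite{vps,vpsit}.

\begin{thebibliography}{99}
\bibitem{wyner} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp.~1355--1387, 1975.
\bibitem{ck} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~339--348, 1978.
\bibitem{wz} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, pp.~1--10, 1976.
\bibitem{merhav} N.~Merhav, ``Shannon's secrecy system with informed receivers and its application to systematic coding for wiretapped channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, pp.~2723--2734, 2008.
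\bibitem{vps} J.~Villard, P.~Piantanida, and S.~Shamai, ``Secure lossy source-channel wiretapping with side information at the receiving terminals,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{vpsitw} J.~Villard, P.~Piantanida, and S.~Shamai, ``Hybrid digital/analog schemes for secure transmission with side information,'' in \emph{Proc. IEEE ITW}, 2011, pp.~678--682. arXiv:1109.0696.
\bibitem{vpsit} J.~Villard, P.~Piantanida, and S.~Shamai, ``Secure transmission of sources over noisy channels with side information at the receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~1, 2014. arXiv:1201.2315.
\bibitem{mip} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, ``MIP$^*$=RE,'' arXiv:2001.04383.
\bibitem{bclv} L.~Bowen, M.~Chapman, A.~Lubotzky, and T.~Vidick, ``The Aldous--Lyons conjecture I: Subgroup tests,'' arXiv:2408.00110.
\bibitem{bcv} L.~Bowen, M.~Chapman, and T.~Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.
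\bibitem{qcap} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.
\bibitem{wyd} R.~Wydaeghe, ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.
\bibitem{mgl} A.~D. Wyner and J.~Ziv, ``A theorem on the entropy of certain binary sequences and applications: Part I,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~6, pp.~769--772, 1973.
\bibitem{montanari} A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol.~19, no.~4, pp.~385--403, 2008.
\bibitem{wits} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, pp.~100--113, 1975.
\end{thebibliography}

\end{document}
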